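# Secure Sampling from Any Unimodal Table with Logarithmic Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties who release a differentially private statistic need secret shares of a noise value that neither of them knows. Drawing the value from a public table by oblivious transfer (OT) reproduces the table's distribution exactly, but the communication is linear in the table length $L$. We show that every unimodal table can be sampled exactly, with shares in $\mathbb Z_\ell$, using $O(\log L+\log \ell)$ bit OTs and bits of communication. The protocol is perfectly secure against a semi-honest party in the OT-hybrid model. Local computation is not counted.

For $2L\le\ell\le L^{O(1)}$, this bound is optimal in the worst case. More precisely, if the table's values lie within half of the ring, perfectly secure sampling needs $\log(1/p_{\min})$ OTs, where $p_{\min}$ is the smallest nonzero probability. Evaluating a sampling circuit on uniform bits cannot attain our bound, because some unimodal tables require $\Omega(L^{1/4})$ AND gates. Our main tool gives the parties seeds that are secretly either equal or independent, so that what each party knows cancels exactly.

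**Keywords:** multiparty computation, differential privacy, secure sampling, oblivious transfer, communication complexity

## 1 Introduction

The additive mechanism achieves differential privacy (DP) by adding noise to the answer of a query. When two parties hold the data, secure multiparty computation can replace the trusted curator, provided that the noise stays hidden from both. Producing shares of such noise is called secure sampling.

The usual noise distributions are unimodal. Examples are the discrete Laplace, discrete Gaussian, binomial and staircase distributions, together with their truncated and rounded versions. They can also be very wide, because noise for a fixed-point query has to reach every grid point. Fu and Wang [11] showed that sampling narrow noise and scaling it can destroy privacy.

**Prior Works.** One can evaluate a circuit tailored to a particular distribution, or draw a random entry from a table. A table can hold any rational distribution, but for $(\varepsilon,\delta)$-DP its length is at least $1/\delta$. Kii, Ichikawa and Miura [18] reduce this cost by adding several draws from a small, specially constructed table. Their noise has a larger $L^1$ error than the curator's, and they leave open whether this loss is inherent in their method.

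**Our Aim.** We address the question behind that work. How much communication is needed to sample exactly the table that a curator would have used? We want an answer that needs no formula for the table and no decomposition of it into summands.

**Our Approach.** We describe the table coarsely inside the secure computation. For the remaining detail, each party consults the table locally at a random seed and supplies a short unbiased estimate. A party knows its own estimate, which would normally leak information about the noise. We therefore make the two seeds equal with probability $1/2$ and independent otherwise, without revealing which case occurred. The estimate is subtracted in the first case and added in the second. From either party's point of view, its own contribution vanishes.

**Our Contribution.** Let $n=\lceil\log\max\{L,\ell\}\rceil$. The cost of a protocol is its number of bit OTs plus its number of communicated bits.

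1. Every public unimodal table can be sampled exactly, with perfect semi-honest security, at cost $O(n)$. A table with $k$ modes costs $O(kn)$, and $n^{1+o(1)}$ if $k\le n^{O(1)}$ (Theorem 4.1).
2. Perfectly secure sampling needs $\log(1/p_{\min})$ OTs if the values lie within $\ell/2$ consecutive residues (Theorem 5.2). The worst-case cost of unimodal tables is therefore $\Theta(\log L)$ for $2L\le \ell\le L^{O(1)}$.
3. Circuits fed with uniform bits need $\Omega(L^{1/4})$ AND gates for some unimodal tables (Theorem 5.1). On those tables our cost is exponentially smaller than the circuit size.
4. For unimodal tables, cost polynomial in $n$ suffices for any constant number of semi-honest parties. For two parties, cost polynomial in $n$ and $\lambda$ gives malicious security with abort and statistical error $2^{-\lambda}$ (Section 8).

These are asymptotic bounds for a single sample. We do not optimize constants, rounds or local computation, and we report no implementation.

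**Structure of This Paper.** Section 2 discusses earlier work, and Section 3 collects standard tools. Section 4 states the problem and the main theorem, and Section 5 proves the lower bounds. Section 6 constructs a secure coin whose bias depends on a large table. Section 7 turns that coin into the sampler, and Section 8 gives the extensions.

## 2 Related Works

**Circuit approach.** Starting with Dwork et al. [8], many protocols evaluate a circuit designed for one family of distributions [11, 17]. Champion, shelat and Ullman [5] lower the amortized cost of large batches. Theorem 5.1 shows that circuits on uniform bits cannot handle all unimodal tables cheaply.

**Table-lookup approach.** Besides [18], Franzese et al. [10] and Meisingseth, Rechberger and Schmid [21] approximate general distributions by combining lookups in smaller tables. Our protocol samples the given table exactly, and its cost is logarithmic in both the length and the width of the table.

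**Retrieval approach.** Beimel et al. [3] used two-server private information retrieval (PIR) to compute and sample securely with fewer OTs than circuit evaluation needs. The PIR scheme of Dvir and Gopi [7] gives cost $2^{\tilde O(\sqrt n)}$ for arbitrary tables. The best two-server PIR bound that we know in the literature is $n^{O(\log n)}$, for $2^n$ records [25, Theorem 22]. Even if it transfers to secure sampling without loss, it is superpolynomial in $n$. We obtain the optimal $O(n)$ for unimodal tables, and we apply PIR only to arrays of $n^{O(1)}$ records. Gentry et al. [12] reduce PIR to retrieval at a random index, which suggests that unrestricted tables are about as hard as general PIR.

**Secure coins.** Kopp and Wiltshire-Gordon [20] determine which biases can be obtained from independent sources while hiding the coin from coalitions of sources. We impose the same kind of requirement, but correlate the sources secretly. Goyal, Narayanan and Prabhakaran [14] prove a logarithmic OT lower bound for noisy coin tossing. Theorem 5.2 is an analogue for additive shares, with a direct proof.

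We also use the alias method [23], blind search in a Patricia trie [9, 22], polynomial fingerprints, and sampling from a Fourier expansion [4]. The new steps are the cancellation in Lemma 6.3 and its use to remove the error of a randomized search exactly in Lemma 6.5.

## 3 Preliminary

We write $[N]=\{0,\dots,N-1\}$, and $\log$ has base two. The total variation of a function $g$ on an interval of integers is
$$\mathrm{TV}(g)=\sum_k|g(k+1)-g(k)|.$$
We write $\mathrm{TV}_I(g)$ for the total variation of its restriction to an interval $I$.

**Fact 3.1.** *For $\nu>0$, the domain of $g$ can be cut into at most $\mathrm{TV}(g)/\nu+1$ intervals $I$ with $\mathrm{TV}_I(g)\le\nu$.*

To see this, take maximal intervals from left to right. Each interval except the last, together with the step that leaves it, carries variation greater than $\nu$.

### 3.1 Shared Procedures

Alice and Bob can exchange bits, call an ideal 1-out-of-2 bit OT, and locally draw uniform elements of finite sets. The *cost* of a protocol is the worst-case number of OT calls plus bits sent. A protocol is *perfectly secure* if each semi-honest party's view can be simulated from its input and output, with exactly the correct joint distribution of view and outputs.

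A *shared procedure* is a perfectly secure protocol that takes XOR shares of an input and returns fresh XOR shares of a possibly random output. Shared procedures compose sequentially [13]. A party supplies a private input $a$ through the sharing $(a,0)$. Branches on secret values are implemented by executing all branches and selecting the result.

**Fact 3.2** (GMW protocol; see [13]). *A circuit of XOR, NOT and AND gates with $G$ AND gates and $m$ output bits, possibly using uniform random bits, is a shared procedure of cost $O(G+m)$.*

On $n$-bit integers, addition, comparison, selection, locating the leading one and forming the mask $2^i-1$ from $i$ each take $O(n)$ AND gates. A secret uniform element of $\mathbb Z_L$ costs $O(\log L)$, since each party can draw one and the two can be added modulo $L$. We also use the theorem that multiplication in $\mathbb F_{2^\kappa}$ takes $O(\kappa)$ AND gates [6].

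### 3.2 Small Public Arrays

**Lemma 3.3.** *Consider a public array of $N$ records of $m$ bits. Reading it at a secret index is a shared procedure of cost (a) $O(N+m)$, and also one of cost (b) $m\cdot N^{o(1)}$.*

Part (a) is standard, and part (b) combines [3] and [7]. Appendix A gives a proof.

**Lemma 3.4.** *Let $N,R\le n^{O(1)}$ and $L\le 2^n$. Let $D_0,\dots,D_{N-1}$ be public distributions on $[R]$ whose probabilities are multiples of $1/L$. A shared procedure of cost $O(n)$ maps $j$ to a sample of $D_j$.*

*Proof.* The alias method [23] represents $D_j$ by $R$ cells of $L$ equally likely slots each, with at most two outcomes occurring in any cell.

Group the slots $v\in\{1,\dots,L\}$ by $\lfloor\log v\rfloor$. With $h=\lfloor \log L\rfloor$, the group sizes are $1,2,\dots,2^{h-1}$ and $L-2^h+1\le2^h$. Every integer from $0$ to $L$ is a subset sum of these sizes. We may therefore arrange each cell so that the outcome is constant on each group.

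Draw a cell and a slot secretly, and look up the outcome at $(j,\text{cell},\lfloor\log v\rfloor)$. The draws cost $O(n)$. The lookup costs $n^{o(1)}$ by Lemma 3.3(b). □

## 4 Problem Description

A table is a public list of $L$ elements of $[\ell]$. Negative noise values are handled by a public shift. Let $C(k)$ be the number of entries equal to $k$, with $C(k)=0$ for integers outside $[\ell]$. The table is *unimodal* if $C$ is nondecreasing up to some point and nonincreasing afterwards.

> **Functionality $\mathcal F_C$.** Draw $Z$ with $\Pr[Z=k]=C(k)/L$, and draw an independent uniform $y_A\in\mathbb Z_\ell$. Give $y_A$ to Alice and $y_B=Z-y_A \bmod \ell$ to Bob.

As in [18], the parties obtain the additive mechanism by adding these shares to shares of the query answer and opening the sum. The released value has exactly the distribution it would have if a curator used the same table.

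We measure the shape of the table by
$$V=\sum_{k\in\mathbb Z}\bigl|\ln(1+C(k+1))-\ln(1+C(k))\bigr|.$$
A unimodal table has $V\le2\ln(1+L)$, and a table with $k$ modes has $V\le 2k\ln(1+L)$.

**Theorem 4.1.** *Let $L,\ell\le2^n$. The functionality $\mathcal F_C$ has a perfectly secure protocol of cost $O(n+V)$. For each constant $c$, if $V\le n^c$, it also has one of cost $n^{1+o(1)}$. In particular, every unimodal table can be sampled at cost $O(\log L+\log\ell)$.*

The proof occupies Sections 6 and 7. The theorem also covers distributions with real probabilities and infinite support.

**Corollary 4.2.** *Let $D$ be a unimodal distribution on $\mathbb Z$ with standard deviation at most $\sigma$, and let $0<\delta\le1/2$. There is a $w=O(1+\sigma/\sqrt\delta)$ such that, for every $\ell\ge w$, a distribution within statistical distance $\delta$ of $D$ can be sampled modulo $\ell$ with perfect security at cost $O(\log\ell+\log(1/\delta))$.*

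*Proof.* By Chebyshev's inequality, some window of $w$ consecutive integers has mass at least $1-\delta/2$. Put $C(k)=\lfloor 2wD(k)/\delta\rfloor$ on this window and $C(k)=0$ elsewhere. This table is unimodal, and $L\le 2w/\delta$. The measure $\delta C/(2w)$ is pointwise at most $D$ and has mass at least $1-\delta$. Its normalization is therefore within distance $\delta$ of $D$. Apply Theorem 4.1. □

## 5 Limits of Secure Sampling

### 5.1 Sampling Circuits Are Large

We first show why evaluating a sampler inside the secure computation is not enough.

**Theorem 5.1.** *For infinitely many $L$ there is a unimodal table of length $L$ with the following property. Every circuit that maps uniform bits to a distribution at statistical distance less than $1/(2L)$ from the table has $\Omega(L^{1/4})$ AND gates.*

*Proof.* Let $w$ be a large power of two. For each $x\in\{0,1\}^w$ of weight $w/2$, put $C_x(k)=w-k+x_k$ on $[w]$. These tables are nonincreasing on $[w]$ and have a common length $L=\Theta(w^2)$. There are at least $2^w/(w+1)$ of them. Their pairwise distances are at least $1/L$, so one circuit serves at most one table.

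Consider a circuit with $G$ AND gates and $m=\log w$ outputs. Its AND inputs and its outputs are $2G+m$ affine forms in the random bits and the AND outputs. After a linear change of the random bits, at most $2G+m$ of those bits occur. Hence such circuits generate at most $2^{(3G+m+1)^2}$ distributions. Serving all the tables requires $G=\Omega(\sqrt w)$. □

### 5.2 Every Protocol Needs Logarithmically Many OTs

**Theorem 5.2.** *Suppose the table's values lie within $\ell/2$ consecutive residues, and let $p_{\min}$ be its smallest nonzero probability. Every perfectly secure protocol for $\mathcal F_C$ uses at least $\log(1/p_{\min})$ OT calls in the worst case, whatever its communication.*

*Proof.* Let $D=C/L$. This distribution is not invariant under any nonzero shift. Otherwise it would be invariant under a shift $d$ with $0<d\le\ell/2$, and that shift moves the last support point out of the support.

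Suppose there are at most $m$ OT calls. Replace them by $m$ independent random OT correlations handed out in advance. This preserves perfect security, for calls in either direction [2, 24]. Alice now holds $u$ and Bob holds $v$. The pair is uniform on a relation $R$ in which each $u$ is related to $2^m$ values of $v$.

Condition on a transcript of positive probability. The parties' private coins are independent, so the conditional distribution factors as
$$\Pr[u,y_A,v,y_B]=R(u,v)\,\alpha(u,y_A)\,\beta(v,y_B).$$
Call a pair $(u,y_A)$ or $(v,y_B)$ *live* if it has positive conditional probability. By security, $Z=y_A+y_B$ has distribution $D$ given any live pair.

The distribution of $y_A$ given a live pair $(v,y_B)$ is proportional to $\sum_uR(u,v)\alpha(u,y_A)$. It does not depend on $y_B$, yet it equals $D$ shifted by $-y_B$. Thus each $v$ belongs to at most one live pair.

Choose a live pair $(v^*,y^*)$ maximizing $\beta$, and let $D(k)>0$. Some pair $(u,y_A)$ with $y_A+y^*=k$ occurs together with $(v^*,y^*)$. Conditioning on that pair gives
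$$D(k)\ge\frac{\beta(v^*,y^*)}{\sum_{v,y}R(u,v)\beta(v,y)}\ge2^{-m},$$
because the denominator has at most $2^m$ nonzero terms, all from live pairs. □

If a table provides $(\varepsilon,\delta)$-DP as additive noise, its largest value has probability at most $\delta$; see Equation (3) of [18]. Under the hypothesis of the theorem, sampling it thus takes $\log(1/\delta)$ OTs. Theorem 4.1 is optimal for each such unimodal table with $L,\ell\le\delta^{-O(1)}$. This lower bound concerns perfect sampling of a prescribed table, and does not cover every way of achieving DP.

## 6 Our Method to Toss a Table-Dependent Coin

### 6.1 Overview of Our Method

This section proves the following theorem.

**Theorem 6.1.** *Fix a constant $c$. Let $g:[2^n]\to[-1,1]$ be a public function whose values are multiples of $2^{-n}$, with $\mathrm{TV}(g)\le n^c$. A shared procedure of cost $O(n)$ maps $z$ to a bit that equals $1$ with probability exactly $1/2+g(z)/64$.*

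We cut the domain into polynomially many intervals on which $g$ varies little. Section 6.3 estimates the detail within these intervals from $O(n)$ bits of random advice. Section 6.4 finds the interval containing $z$ by fingerprints, and uses further advice to cancel the fingerprint error. First we show that the parties can supply such advice safely.

### 6.2 Twin Seeds

**Definition 6.2.** *A function $g:X\to[-1,1]$ is $G$-estimable if there are a public map $a:\{0,1\}^G\to\{0,1\}^G$ and a shared procedure $\varphi$, of cost at most $G$ and with outputs in $\{-1,0,1\}$, such that*
$$g(x)=\mathbb E\,\varphi(x,a(s))\qquad\text{for every }x\in X.$$
*The expectation is over a uniform seed $s$ and the randomness of $\varphi$.*

We call $a(s)$ the *advice*. The map $a$ may have arbitrarily large circuit complexity. If $g_1$ and $g_2$ are $G$-estimable, then $g_1/2$ and $(g_1+g_2)/2$ are $O(G)$-estimable, by selecting with a secret fair bit.

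**Lemma 6.3.** *If $g$ is $G$-estimable, a shared procedure of cost $O(G)$ maps $x$ to a bit that equals $1$ with probability $1/2+g(x)/8$.*

*Proof.* The parties proceed as follows.

1. They secretly draw a uniform bit $e$ and independent uniform seeds $s,s'$. They set $s_A=s$. They set $s_B=s$ if $e=1$ and $s_B=s'$ otherwise.
2. They open $s_A$ to Alice only and $s_B$ to Bob only.
3. Alice inputs $a(s_A)$ and Bob inputs $a(s_B)$. They compute shares of $\varphi_A=\varphi(x,a(s_A))$ and $\varphi_B=\varphi(x,a(s_B))$.
4. They compute
$$Y=\begin{cases}-\varphi_A&\text{if }e=1,\\ \varphi_A+\varphi_B&\text{if }e=0,\end{cases}$$
and output fresh shares of a bit that equals $1$ with probability $(2+Y)/4$.

The cost is $O(G)$. Fix $x$, and let $f(t)=\mathbb E\,\varphi(x,a(t))$ for a fixed seed $t$. Each of $s_A,s_B$ is uniform and independent of $e$. Given one of them, the other is equal to it if $e=1$ and uniform if $e=0$. Hence, for every $t$,
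$$\mathbb E[Y\mid s_A=t]=\mathbb E[Y\mid s_B=t]=-\tfrac12f(t)+\tfrac12\bigl(f(t)+g(x)\bigr)=\tfrac12g(x).\tag{1}$$
So the output bit has the claimed probability. It is independent of $s_A$, and it is independent of $s_B$.

For security, replace the shared subprocedures by their functionalities. Alice's view then consists of her input share, the seed $s_A$, and fresh shares that are uniform and independent of all underlying values. The message that opens $s_A$ is determined by these. The simulator draws $s_A$ and the intermediate shares uniformly, and uses the given output share. By (1), the joint distribution with Bob's output is exact. Bob's case is identical. □

### 6.3 Estimating the Detail

The next lemma estimates $N$ functions at once. Its loss is proportional to $\sqrt N$ rather than $N$, so refining the partition helps.

**Lemma 6.4.** *Let $N\le n^{O(1)}$ be a power of two. For $j\in[N]$, let $r_j$ be a function on $[2^n]$ whose values are multiples of $2^{-n}$, with $r_j(0)=0$ and $\mathrm{TV}(r_j)\le\nu$. If $(n+1)\nu\sqrt N\le1$, then $(j,z)\mapsto r_j(z)$ is $O(n)$-estimable.*

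*Proof.* Identify integers with their binary expansions. Put
$$\chi_u(z)=(-1)^{\langle u,z\rangle},\qquad \hat r_j(u)=2^{-n}\sum_z r_j(z)\chi_u(z).$$
We have $|\hat r_j(0)|\le\nu$. Suppose the lowest set bit of $u\ne0$ is in position $i\in[n]$. On each aligned interval of length $2^{i+1}$, the function $\chi_u$ takes one sign on the first half and the opposite sign on the second. Its partial sums are therefore at most $2^i$ in absolute value, and its total sum is zero. Summation by parts gives $|\hat r_j(u)|\le2^{i-n}\nu$. There are $2^{n-i-1}$ such $u$, so
$$\sum_u\max_j|\hat r_j(u)|\le(1+n/2)\nu .$$

Now expand in $j$ as well, and write $r_j(z)=\sum_{u,v}b_{u,v}\chi_u(z)\chi_v(j)$. The Cauchy–Schwarz inequality and Parseval's identity give
$$\sum_v|b_{u,v}|\le\sqrt N\max_j|\hat r_j(u)|.$$
Hence $\sum_{u,v}|b_{u,v}|\le1$.

Each $b_{u,v}$ is a multiple of $1/S$, where $S=N2^{2n}$. Among $S$ seeds, assign the advice $(u,v,\operatorname{sign}b_{u,v})$ to exactly $S|b_{u,v}|$ seeds, and a null symbol to the remaining ones. The procedure outputs $\operatorname{sign}(b_{u,v})\chi_u(z)\chi_v(j)$, or $0$ on the null symbol. Its mean is $r_j(z)$, and it uses $O(n)$ AND gates. □

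### 6.4 Searching Without Error

Reading an $n$-bit interval endpoint by Lemma 3.3(b) costs more than $O(n)$. We therefore read only fingerprints, which mislead the search with a small probability $\pi$. The advice contains one random endpoint in full. It is the relevant endpoint with probability $1/N$. In that case we can compute $\pi$ and apply a correction with probability $N\pi$, which cancels the error in expectation.

**Lemma 6.5.** *Let $N\le n^{O(1)}$ be a power of two, and let $0=t_0<\dots<t_{N'-1}<2^n$ be public keys, with $N'\le N$. Put $\mathrm{pred}(z)=\max\{i:t_i\le z\}$. If $\psi:[N]\times[2^n]\to[-1,1]$ is $O(n)$-estimable, then so is $z\mapsto\psi(\mathrm{pred}(z),z)/4$.*

*Proof.* Let $\mu=\lceil n^{1/10}\rceil$ and $m=\lceil n/\mu\rceil$. Pad with leading zeros and write $z=z_1\cdots z_m$ in chunks of $\mu$ bits, most significant first. Write the keys in the same way. Every array below has $n^{O(1)}$ records, so a lookup costs $n^{o(1)}$ per output bit.

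*Step 1: finding a key with a longest common prefix.* Fix an $\mathbb F_2$-linear map $H$ from chunks to $O(\log n)$ bits that is injective on the at most $Nm$ chunks occurring in keys. A random linear map has this property with positive probability.

Start with $j=0$ and run through $d=1,\dots,m$. Consider the keys that agree with $t_j$ on the first $d-1$ chunks and whose $d$-th chunk has hash $H(z_d)$. If there are any, replace $j$ by the least index among them. Each update is one lookup at $(d,j,H(z_d))$, so the total cost is $m\,n^{o(1)}=O(n)$.

Let $h$ be the largest number of initial chunks that $z$ shares with any key. For $d\le h$, the chunk $z_d$ occurs in a key. Induction and the injectivity of $H$ show that $t_j$ agrees with $z$ on $d$ chunks after update $d$. Later updates preserve the first $h$ chunks. The final index $j=j(z)$ therefore attains $h$.

Let $d^*$ be the first chunk where $z$ and $t_j$ differ, with $d^*=m$ if $z=t_j$.

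*Step 2: finishing from a guess for $d^*$.* For $d\in\{1,\dots,m\}$, let $z^{(d)}$ consist of the first $d-1$ chunks of $t_j$, then $z_d$, then zeros. We claim that
$$\mathrm{pred}(z^{(d^*)})=\mathrm{pred}(z).\tag{2}$$
If $z=t_j$, then $z^{(d^*)}=z$. Otherwise $z^{(d^*)}$ and $z$ share their first $d^*$ chunks, and no key has that prefix. Every key then compares in the same way with both, which proves (2).

Given a secret $d$, we compute $\mathrm{pred}(z^{(d)})$ as follows. Select $z_d$ with $O(n)$ gates, and run a binary search over $i$. To test $t_i\le z^{(d)}$, look up three items at $(i,j,d)$:

- the result of comparing the first $d-1$ chunks of $t_i$ and $t_j$;
- the $d$-th chunk of $t_i$;
- whether the later chunks of $t_i$ are all zero.

The search costs $\mu\, n^{o(1)}$. Write $\Psi(d)=\psi(\mathrm{pred}(z^{(d)}),z)$. By (2), our target is $\Psi(d^*)/4$.

*Step 3: guessing $d^*$.* Choose $\kappa$ with $\mu^2\le2^\kappa<2\mu^2$. View each chunk as a polynomial over $\mathbb F_{2^\kappa}$ with $\lceil\mu/\kappa\rceil$ coefficients. Fix a constant $q$ with $\mu^q\ge N$.

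Test $d$ evaluates the $d$-th chunks of $z$ and $t_j$ at $q$ secret uniform points, and passes if all the values agree. All points in all tests are independent. The key's values are looked up at $(j,d,\text{point})$. The values for $z_d$ come from Horner's rule, with $O(\lceil\mu/\kappa\rceil\kappa)=O(\mu)$ AND gates each. All $m$ tests together cost $O(n)$.

Let $E$ be the first failing test, and let $E'$ be the first failing test after $d^*$. Each equals $m$ if there is no such test. If $z\ne t_j$, the two polynomials at position $d^*$ agree at some number $\rho<\mu$ of points. Test $d^*$ then passes with probability
$$\pi=(\rho/2^\kappa)^q\le\mu^{-q}\le1/N.$$
If $z=t_j$, then $E=d^*$ always, and we put $\pi=0$.

All tests before $d^*$ pass, and $E'$ is independent of test $d^*$. Hence
$$g_1(z):=\mathbb E\,\Psi(E)=(1-\pi)\Psi(d^*)+\pi\,\mathbb E\,\Psi(E').\tag{3}$$
The function $g_1$ is $O(n)$-estimable: compute $E$, apply Step 2, and run the estimator of $\psi$.

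*Step 4: cancelling the error.* We show that
$$g_2(z):=\frac\pi2\bigl(\Psi(d^*)-\mathbb E\,\Psi(E')\bigr)$$
is also $O(n)$-estimable. Extend the seed for $\psi$ by an independent uniform $i\in[N]$, and extend the advice by $(i,t_i)$. Use a dummy key if $i\ge N'$. Output $0$ unless $i=j(z)$ and $z\ne t_i$.

In the remaining case the procedure holds $t_j$ in full. It finds $d^*$ and extracts the two chunks with $O(n)$ gates. It counts $\rho$ by trying all field elements, with $O(\mu^3)=O(n)$ gates. It also runs the tests of Step 3 and computes $E'$.

It then tosses a coin of probability $N\pi\le1$, which is a dyadic number of $O(\log n)$ bits. On failure it outputs $0$. On success it outputs, with probability $1/2$ each, the estimate of $\Psi(d^*)$ or the negated estimate of $\Psi(E')$. Since $i=j(z)$ has probability $1/N$, the overall mean is $g_2(z)$.

By (3), $\frac12(g_1/2+g_2)=\Psi(d^*)/4$. This function is therefore $O(n)$-estimable. □

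### 6.5 Proof of Theorem 6.1

Put $U=n^c$ and $\nu=1/(4U(n+1)^2)$. By Fact 3.1, cut $[2^n]$ into $N'\le U/\nu+1$ intervals $I_j$ with $\mathrm{TV}_{I_j}(g)\le\nu$. Let $t_j$ be the left endpoint of $I_j$, and let $N$ be the least power of two with $N\ge N'$. Then $N\le4U/\nu=n^{O(1)}$ and $(n+1)\nu\sqrt N\le1$.

For $j<N'$, let $\psi(j,z)$ be the value of $g$ at the point of $I_j$ nearest to $z$, and write
$$\psi(j,z)=g(t_j)+r_j(z).$$
For $j\ge N'$, let both terms be zero.

The first term is $O(n)$-estimable without advice. Indeed, Lemma 3.4 lets us output its sign with probability $|g(t_j)|$, and $0$ otherwise. The second term is $O(n)$-estimable by Lemma 6.4. Thus $\psi/2$ is $O(n)$-estimable.

Since $\psi(\mathrm{pred}(z),z)=g(z)$, Lemma 6.5 shows that $g/8$ is $O(n)$-estimable. Lemma 6.3 gives the required coin. □

## 7 Our Secure Sampling Protocol

The coin of Theorem 6.1 can change probabilities only by a small amount. We therefore first choose a block on which the table is almost constant, and use the coin to correct the uniform distribution on that block. Assume for now that $V\le n^c$ for a constant $c$.

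**Blocks.** Apply Fact 3.1 to $\ln(1+C)$ on $[2^n]$ with $\nu=1/512$. This gives $B\le512V+1$ intervals. Since $\nu<\ln2$, on each interval $C$ is either always zero or always positive. On a positive interval $I$,
$$\mathrm{TV}_I(C)\le\nu\,(1+\max_I C)\le\nu e^{\nu}(1+\min_I C)\le\frac{\min_I C}{128}.\tag{4}$$

Write the positive intervals as $[k_b,k_b+m_b)$. Cut each one into *blocks* $J_{b,i}$, one for each set bit $i$ of $m_b$. The block $J_{b,i}$ has length $2^i$ and starts at $k_b+(m_b\bmod2^i)$. There are at most $(n+1)B$ blocks.

**The correction.** For a block $J$, let $M_J=\sum_{k\in J}C(k)$, and let $W_J$ be the largest power of two not exceeding $M_J$. Define
$$g(z)=\frac{64\,|J|\,\bigl(C(z)-C(\min J)\bigr)}{W_J}\qquad(z\in J),\tag{5}$$
and put $g=0$ outside the blocks. The values of $g$ are multiples of $2^{-n}$.

If $J$ lies in the interval $I$, then $W_J\ge|J|\min_I C/2$. So (4) gives $\mathrm{TV}_J(g)\le1$. As $g$ vanishes at the start of each block, we have $|g|\le1$ and $\mathrm{TV}(g)\le2(n+1)B$. Theorem 6.1 therefore applies to $g$.

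> **Protocol 1.** All values are secret-shared until the last step.
>
> 1. Using Lemma 3.4, draw a label $(b,i,f)$ with $f\in\{0,1\}$. For $J=J_{b,i}$, the label has probability $W_J/L$ if $f=1$ and $(M_J-W_J)/L$ if $f=0$.
> 2. Look up $(k_b,m_b)$ and compute the start of $J$.
> 3. Draw independent uniform $z,z'\in J$ by masking random bits and adding the start.
> 4. Using Theorem 6.1, toss a coin that succeeds with probability $1/2+g(z)/64$.
> 5. Set $Z=z$ if $f=0$ or the coin succeeds. Otherwise set $Z=z'$.
> 6. Alice inputs a uniform $y_A\in\mathbb Z_\ell$. Open $y_B=Z-y_A\bmod\ell$ to Bob. The parties output $y_A$ and $y_B$.

### 7.1 Correctness, Security and Cost

*Proof of Theorem 4.1.* We check the three properties in turn.

*Correctness.* Let $k\in J$, and let $\bar g$ be the mean of $g$ on $J$. Given the block $J$ and $f=1$, the probability of $Z=k$ is
$$\frac1{|J|}\Bigl(\frac12+\frac{g(k)}{64}\Bigr)+\frac1{|J|}\Bigl(\frac12-\frac{\bar g}{64}\Bigr)=\frac1{|J|}+\frac{C(k)-M_J/|J|}{W_J},$$
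by (5). Given $J$ and $f=0$, it is $1/|J|$. Therefore
$$\Pr[Z=k]=\frac1L\Bigl(\frac{M_J-W_J}{|J|}+\frac{W_J}{|J|}+C(k)-\frac{M_J}{|J|}\Bigr)=\frac{C(k)}L .$$
Values outside the blocks have $C(k)=0$ and are never output.

*Security.* Steps 1–5 are a composition of shared procedures. After replacing these by their functionalities, each party sees only uniform shares that are independent of $Z$. Step 6 adds only that party's own output, and an opening message determined by it and by a uniform share. Each view can thus be simulated perfectly.

*Cost.* Every operation except the lookup in Step 2 costs $O(n)$. That lookup reads an $O(n)$-bit record from an array of at most $B$ records. It costs $O(n+V)$ by Lemma 3.3(a), or $n^{1+o(1)}$ by Lemma 3.3(b).

This proves both bounds when $V\le n^c$. For arbitrary $V$, replace $n$ by $n+\lceil V\rceil$ and take $c=1$ to obtain the first bound. □

## 8 Extensions

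In this section $n$ is enlarged so that $V\le n$, and all lookups use the circuit of Lemma 3.3(a). Protocol 1 then becomes a circuit of size $n^{O(1)}$ with two phases. The first phase hands out the seeds of Lemma 6.3. The second receives the advice and hands out the shares, drawing $y_A$ itself.

### 8.1 A Malicious Party

**Theorem 8.1.** *For two parties in the OT-hybrid model, $\mathcal F_C$ can be realized with abort against a malicious party, with statistical error $2^{-\lambda}$, at cost $(n+\lambda)^{O(1)}$.*

*Proof.* A reactive functionality given by circuits of size $S$ can be realized in this sense at cost polynomial in $S$ and $\lambda$ [16, 19]. We run that compiler with error $2^{-\lambda-2}$, and approximate the non-dyadic uniform draws with the same total error. It remains to enforce correct advice. We use the line check of two-prover proof systems; see [1, 15].

Let the seeds and advice have $G=O(n)$ bits. Embed the advice in a binary field $\mathbb F$ with $\log|\mathbb F|=O(n+\lambda)$ and $G/(|\mathbb F|-1)\le2^{-\lambda-1}$. Let $\tilde a:\mathbb F^G\to\mathbb F$ be the multilinear extension of $a$.

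The first phase also draws uniform $d_A\in\mathbb F^G$ and $\tau_A\in\mathbb F\setminus\{0\}$. It gives $d_A$ to Alice and the point $s_A+\tau_Ad_A$ to Bob. Alice must submit the polynomial $Q(X)=\tilde a(s_A+Xd_A)$, of degree at most $G$. Bob must submit the value of $\tilde a$ at his point. The circuit aborts unless that value equals $Q(\tau_A)$, and it uses $Q(0)$ as Alice's advice. Bob's advice is checked symmetrically, with independent $d_B$ and $\tau_B$.

Suppose Alice is corrupt. She sees $(s_A,d_A,s_B+\tau_Bd_B)$. This triple is uniform and independent of $\tau_A$. By (1), it is also independent of the outputs obtained from correct submissions. A wrong value at her check point always causes an abort. A wrong polynomial escapes detection with probability at most $G/(|\mathbb F|-1)$.

The simulator gives her a uniform triple. It aborts if either submission is wrong, and otherwise calls $\mathcal F_C$. The total error is at most $2^{-\lambda}$. Bob's case is symmetric. □

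### 8.2 More Parties

**Theorem 8.2.** *Fix $p\ge2$. With pairwise OT, $p$ parties can generate additive shares of a sample of the table at cost $n^{O(1)}$, with perfect security against any $p-1$ semi-honest parties.*

*Proof.* Fact 3.2 holds for any constant number of parties [13], so only Lemma 6.3 needs a replacement. Secretly draw a uniform permutation of the parties and an independent seed $s_O$ for each cycle $O$. Each party receives the seed of its cycle and inputs the corresponding advice. Put
$$w_k=(-1)^{k-1}\binom{p-1}{k-1},\qquad Y=\sum_Ow_{|O|}\,\varphi(x,a(s_O)).$$

Fix an honest party and delete it from its cycle. Condition on the resulting permutation and on the seeds of its cycles. This determines the seeds of all other parties.

With probability $1/p$ the honest party formed its own cycle, with a fresh seed. With probability $k/p$ it belonged to a given remaining cycle of length $k$. The expected coefficient of that cycle's estimate is
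$$\frac{(p-k)w_k+k\,w_{k+1}}p=0 .$$
Since $w_1=1$, the conditional mean of $Y$ is $g(x)/p$.

Choose a constant power of two $K\ge2p\max|Y|$, and toss a coin of probability $1/2+pY/K$. It succeeds with probability $1/2+g(x)/K$, independently of the coalition's seeds. Theorem 6.1 now holds at cost $n^{O(1)}$ with $8K$ in place of $64$. Section 7 goes through with $64$, $128$ and $512$ replaced by $8K$, $16K$ and $64K$. □

## 9 Conclusion

Two semi-honest parties with access to OT can sample any public unimodal table exactly and with perfect security. The cost is within a constant factor of the bits needed to send one table index and one share, and it is optimal in the worst case for $2L\le\ell\le L^{O(1)}$. Asymptotically, one therefore need not alter the noise distribution, or accept a larger error, to obtain logarithmic communication.

Two questions remain open. The first is whether twin seeds can be made competitive at practical parameters. The second is whether cost $O(n)$ is possible for tables with $n^{O(1)}$ modes. The only obstacle in our protocol is the lookup of an $O(n)$-bit record in Step 2.

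## A Proof of Lemma 3.3

(a) The one-hot encoding of the index takes $O(N)$ AND gates. Each output bit is an XOR of some of its coordinates. Apply Fact 3.2.

(b) We treat each output bit separately, as a public function $f:\{0,1\}^r\to\{0,1\}$ with $r=\lceil\log N\rceil$. The construction is a form of the matching-vector PIR of [7].

Let $P=2^a$ and $Q=3^b$ be the least powers of $2$ and $3$ exceeding $\sqrt r$. Let $d$ be the Hamming distance between $x$ and $y$. By Lucas's theorem,
$$\mathbf 1[P\mid d]\equiv\prod_{i<a}\Bigl(1-\binom d{2^i}\Bigr)\pmod2,\qquad \mathbf 1[Q\mid d]\equiv\prod_{i<b}\Bigl(1-\binom d{3^i}^2\Bigr)\pmod3.$$
The number $\binom dk$ is the $k$-th elementary symmetric polynomial in the bits $x_i\oplus y_i$. For fixed $y$, both expressions are therefore polynomials in $x$ of degree at most $3\sqrt r$.

Let $u(x)\in\{0,1\}^h$ list all multilinear monomials in $x$ up to that degree. Then $h=2^{O(\sqrt r\log r)}=N^{o(1)}$. There are vectors $v_y\in\mathbb F_2^h$ and $w_y\in\mathbb F_3^h$ with
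$$\langle u(x),v_y\rangle=\mathbf 1[P\mid d],\qquad\langle u(x),w_y\rangle=\mathbf 1[Q\mid d].$$
As $PQ>r$, both inner products are nonzero exactly when $x=y$. Define the public map
$$F(q)=\sum_yf(y)(-1)^{\langle q,v_y\rangle}w_y\in\mathbb F_3^h.$$

The parties compute fresh XOR shares $q_A,q_B$ of $u(x)$ with $O(h)$ AND gates. Alice inputs $F(q_A)$ and Bob inputs $F(q_B)$. Over $\mathbb F_3$,
$$\langle u(x),F(q_A)-F(q_B)\rangle=\sum_yf(y)(-1)^{\langle q_A,v_y\rangle}\bigl(1-(-1)^{\langle u(x),v_y\rangle}\bigr)\langle u(x),w_y\rangle=\pm2f(x).$$
A circuit with $O(h)$ AND gates computes this value and tests whether it is nonzero. Nothing is opened, so this is a shared procedure of cost $O(h)$. □
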